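# Narrow Graph Transformers for Graphs of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Shirzad et al. (2024a) proved that, on one fixed graph with $n$ nodes, the queries and keys of a norm-bounded Graph Transformer can be reduced to $O(\varepsilon^{-2}\log n)$ dimensions with error $\varepsilon$. We remove the dependence on the graph. If the node features come from a set of Gaussian width at most $w$, then a single network with query/key dimension

$$O\left(\frac{w^4}{\varepsilon^2\,(w^2+\log(1/\varepsilon))}\right)$$

preserves attention scores and outputs on all graphs over that set, of every size. The hypotheses on the network are unchanged, and the order is optimal. Since $n$ features have $w^2=O(\log n)$, the earlier theorem is a special case. We also narrow the entire network, again independently of the graph. Width $\exp(O(w^2/\varepsilon^2))$ suffices for every 1-Lipschitz activation, and this exponent is optimal for ReLU. For smooth activations vanishing at zero and $c$ outputs, width $O((w^2+c)\varepsilon^{-2-\eta})$ suffices for every $\eta>0$.

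## 1 Introduction

Transformers let distant nodes of a graph exchange information, at a cost that grows with both the number of attention edges and the hidden dimension. Exphormer (Shirzad et al., 2023) lowers the number of edges by using expander graphs. Spexphormer (Shirzad et al., 2024a) lowers it further, by sampling edges according to the scores of a narrow network. This raises the question of how narrow a network can be while still expressing the scores of a wide one.

The main theorem of Shirzad et al. (2024a, Theorem E.4) gives a first answer. For a fixed graph on $n$ nodes, queries and keys of dimension $O(\varepsilon^{-2}\log n)$ preserve each score up to a factor $1+O(\varepsilon)$ and each output up to distance $O(\varepsilon)$. The proof applies the Johnson–Lindenstrauss (JL) lemma to the $n$ node states in each layer.

That argument ties the narrow network to one graph. It does not cover all the attention patterns that resampling can produce, or all the graphs that an inductive model may meet. It also takes no advantage of simple features. Even with two distinct input vectors, one round of attention can produce $n$ distinct states. Counting states therefore gives $\log n$ again from the second layer on.

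**Our approach.** We consider all states that a layer can produce, on any graph and with any attention weights. This set is typically infinite, but its Gaussian width is small. Attention takes convex combinations, which do not increase Gaussian width. A feed-forward block increases it by at most its Lipschitz constant. We can therefore compress the network on the whole set at once.

Our contributions are the following. 1) We replace $\log n$ by the squared Gaussian width of the input features, and obtain one compressed network for all graphs. 2) We determine the optimal query/key dimension in terms of this width and $\varepsilon$, and show that exponential dependence on depth is unavoidable. 3) We give graph-independent bounds for narrowing the values and feed-forward blocks as well, with matching or nearly matching lower bounds.

## 2 Related Work

**Compressing Graph Transformers.** The closest works are Shirzad et al. (2024a,b). Both remark that $\kappa$ distinct vectors in the first layer allow $\log\kappa$ in place of $\log n$. The union bound justifies this only for that layer; our result gives it for all layers. The second paper narrows more of the network, on a fixed graph, under low-rank or clustering assumptions on the hidden states. We make no such assumptions.

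**Dimension reduction.** Gordon (1988) showed that Gaussian width controls random projections of infinite sets. For $n$ points, the optimal JL dimension is of order $\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2n)\}$ (Alon and Klartag, 2017; Jain, 2026). This is still $\Theta(\varepsilon^{-2}\log n)$ for $\varepsilon\ge n^{-0.49}$. Our first lower bound is in the spirit of Larsen and Nelson (2016). Keeping a subspace exactly and sketching the remainder is a familiar device, used for example by Meyer et al. (2021).

**Complexity of networks.** The convex hull and contraction rules are standard in generalization theory (Bartlett and Mendelson, 2002). Giryes et al. (2016) use the Gaussian width of data to study random networks. Trauger and Tewari (2024) prove generalization bounds for Transformers that do not depend on sequence length. Wang et al. (2026) compress analytic multilayer perceptrons by selecting and reweighting neurons, with a width bound exponential in the input dimension. Vardi et al. (2022) separate smooth activations from ReLU in sample complexity.

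**Random estimators.** Our construction for smooth activations uses three existing ideas: layer-wise random estimators (Daniely and Granot, 2019), sketching with Lévy processes (Pettie and Wang, 2024), and extrapolation for nested expectations (Lemaire and Pagès, 2017).

## 3 Preliminaries and Notation

**The model.** We use the formulation of Shirzad et al. (2024a, Appendix E). An *input over* $\mathcal X\subset\mathbb R^D$ consists of any number $n$ of nodes, features $h_i^{(0)}=x_i\in\mathcal X$, and nonempty neighborhoods $\mathcal N(i)$. The neighborhoods may vary by layer. For $0\le\ell<L$,

$$a^{(\ell)}_{ij}=\operatorname{softmax}_{j\in\mathcal N(i)}\big\langle W_Qh_i^{(\ell)},W_Kh_j^{(\ell)}\big\rangle,\qquad h_i^{(\ell+1)}=W_2\,\sigma\Big(W_1\sum_{j\in\mathcal N(i)}a_{ij}^{(\ell)}W_Vh_j^{(\ell)}\Big).$$

Each layer has its own $D\times D$ matrices, whose layer index we omit. The activation $\sigma$ is 1-Lipschitz and acts coordinatewise. The output of this network $\mathcal T$ at node $i$ is $W_Oh_i^{(L)}\in\mathbb R^c$. The earlier theorem concerns $W_O=I$.

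As in that theorem, all matrices of $\mathcal T$ have operator norm at most $\beta$. We call an input *admissible* if $\|h_i^{(\ell)}\|\le\sqrt\alpha$ for all $i$ and $\ell$. We take $\alpha,\beta\ge1$ and $0<\varepsilon\le1/2$, and assume that $\mathcal X$ lies in the ball of radius $\sqrt\alpha$.

**Compression.** A network $\widehat{\mathcal T}$ of the same form, depth and activation *$\varepsilon$-simulates $\mathcal T$ over $\mathcal X$* if, on every admissible input over $\mathcal X$:

- $|\log(\hat a_{ij}^{(\ell)}/a_{ij}^{(\ell)})|\le\varepsilon$ for every layer and attention edge;
- the outputs at every node differ by at most $\varepsilon$ in Euclidean norm.

It has *query/key dimension* $d$ if all its query and key matrices have $d$ rows. It has *width* $d$ if all its matrices are $d\times d$, apart from the three $d\times D$ input maps and the $c\times d$ output map. Its matrices need not obey the bound $\beta$.

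**Gaussian width.** For a standard Gaussian vector $\gamma$, let $\operatorname{gw}(S)=\mathbb E\sup_{x\in S}\langle\gamma,x\rangle$. Throughout, $w\ge\max\{1,\operatorname{gw}(\mathcal X)\}$, and

$$\Delta(w,\varepsilon)=\frac{w^4}{\varepsilon^2(w^2+\log(1/\varepsilon))}\le\frac{w^2}{\varepsilon^2}.$$

Standard estimates bound $\operatorname{gw}(\mathcal X)^2$ by $2\alpha\log\kappa$ for $\kappa$ distinct features, by $\alpha r$ for features of rank $r$, and by $2\log(2D)$ for the $\ell_1$ unit ball.

## 4 Method

**Queries and keys.** We take a coarse net of all possible queries and keys. We keep its span exactly and apply a Gaussian projection to the orthogonal complement. Every other weight stays as it is.

**General activations.** We take a fine net of all possible pre-activations. We then keep a weighted subset of neurons that reproduces the layer on this net without increasing its Lipschitz bound.

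**Smooth activations.** We call $\sigma$ *smooth* if $\sigma(0)=0$ and its derivatives of every positive order exist and are bounded. Examples are tanh, and GELU or SiLU scaled to be 1-Lipschitz. For these we build small random networks, each estimating one linear measurement of a wide state, and run many of them in parallel.

### 4.1 Theoretical Underpinnings

Table 1 summarizes the results, which are stated and proved in Appendix A. Theorem A.5 is the main one. Taking $\mathcal X$ to be the features of one graph recovers the earlier theorem, now for all attention patterns at once. Finite alphabets, low-rank features and $\ell_1$-normalized features give dimensions $O(\varepsilon^{-2}\log\kappa)$, $O(\varepsilon^{-2}r)$ and $O(\varepsilon^{-2}\log D)$ in every layer, however large the graph.

**Table 1:** Dimension needed for $\varepsilon$-simulation, with $L,\alpha,\beta$ fixed.

| Part narrowed | Activation | Graphs covered | Upper bound | Lower bound |
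|---|---|---|---|---|
| Queries, keys (Shirzad et al., 2024a) | 1-Lipschitz | one | $O(\varepsilon^{-2}\log n)$ | – |
| Queries, keys (A.5) | 1-Lipschitz | all | $O(\Delta(w,\varepsilon))$ | $\Omega(\Delta(w,\varepsilon))$ (A.10) |
| Whole network (A.6) | 1-Lipschitz | all | $e^{O(w^2/\varepsilon^2)}$ | $e^{\Omega(w^2/\varepsilon^2)}$ for ReLU (A.12) |
| Whole network (A.9) | smooth | all | $O((w^2+c)\varepsilon^{-2-\eta})$ | $\Omega(\Delta(w,\varepsilon))$ (A.10) |

## 5 Conclusion & Limitations

The dimension needed to reproduce a Graph Transformer is controlled by the Gaussian width of its input features, regardless of the size or structure of the graph.

The lower bounds are worst-case over feature sets of a given Gaussian width, and a particular set may allow more compression. When $w^2$ is of order $\log n$, the gain of Theorem A.5 is uniformity over graphs rather than a smaller dimension. Theorem A.9 leaves a gap of an arbitrarily small power of $1/\varepsilon$, and its constant grows rapidly with depth. All upper bounds are existence results, and we do not show that training finds these weights.

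## A Theory

Constants $C$ may change from line to line. They never depend on $n,D,c,w$ or $\varepsilon$. A random vector $a$ is *$K$-subgaussian* if it is centered and $\|\langle a,x\rangle\|_{\psi_2}\le K\|x\|$ for all $x$. We write $\operatorname{rad}(S)=\sup_{x\in S}\|x\|$.

We use the following published facts (Vershynin, 2018, Chapters 7–9; Liaw et al., 2017).

**Lemma A.1.** Let $S$ be a nonempty bounded Euclidean set. The following hold with an absolute constant $C$.

1. *(Sudakov–Fernique.)* If $\Phi$ is $\lambda$-Lipschitz, then $\operatorname{gw}(\Phi(S))\le\lambda\operatorname{gw}(S)$.
2. *(Sudakov minoration.)* $S$ contains a $\delta$-net of size at most $\exp(C\operatorname{gw}(S)^2/\delta^2)$.
3. *(Matrix deviation.)* If $G$ has $d$ rows and independent $N(0,1/d)$ entries, then
$$\mathbb E\sup_{x\in S}\big|\|Gx\|-\|x\|\big|\le Cd^{-1/2}\,\mathbb E\sup_{x\in S}|\langle\gamma,x\rangle|.$$
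4. *(Talagrand's comparison.)* If $a$ is $K$-subgaussian and $0\in S$, then for $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{x\in S}|\langle a,x\rangle|\le CK(\operatorname{gw}(S)+u\operatorname{rad}(S)).$$

### A.1 On the States Reachable by a Graph Transformer

We assume that some admissible input exists, since otherwise there is nothing to simulate.

A *run* is an input over $\mathcal X$ together with arbitrary row-stochastic matrices $P^{(0)},\dots,P^{(L-1)}$. Its states $\bar h_i^{(\ell)}$ are computed with the weights of $\mathcal T$, using $P^{(\ell)}$ in place of the attention scores. Define

$$\mathcal K_0=\mathcal X,\qquad\mathcal Z_\ell=W_1W_V\operatorname{conv}(\mathcal K_\ell),\qquad\mathcal K_{\ell+1}=W_2\,\sigma(\mathcal Z_\ell).$$

**Lemma A.2.** In every run, the states of layer $\ell$ lie in $\mathcal K_\ell$ and its pre-activations lie in $\mathcal Z_\ell$. Moreover,

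$$\operatorname{gw}(\mathcal K_\ell)\le\beta^{3\ell}w,\qquad\operatorname{rad}(\mathcal K_\ell)\le3\sqrt\alpha\,\beta^{3\ell}.$$

*Proof.* Membership follows by induction. Taking a convex hull changes neither Gaussian width nor diameter. The map $x\mapsto W_2\sigma(W_1W_Vx)$ is $\beta^3$-Lipschitz, so it multiplies each by at most $\beta^3$, by Lemma A.1(1). Thus $\mathcal K_\ell$ has the stated Gaussian width, and has diameter at most $2\sqrt\alpha\beta^{3\ell}$. An admissible input supplies a point of $\mathcal K_\ell$ with norm at most $\sqrt\alpha$. ∎

The next lemma adapts the error propagation argument of Shirzad et al. (2024a) to runs.

**Lemma A.3.** There is $C_0=C_0(\alpha,\beta)$ with the following property. On an admissible input, let $\hat a^{(\ell)}$ be the softmax scores of some logits $\hat s^{(\ell)}$, and let $\bar h$ be the run with $P=\hat a$. Suppose that on every attention edge of every layer,

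$$\big|\hat s_{ij}^{(\ell)}-\langle W_Q\bar h_i^{(\ell)},W_K\bar h_j^{(\ell)}\rangle\big|\le\delta\le C_0^{-L}\varepsilon.$$

Then $|\log(\hat a_{ij}^{(\ell)}/a_{ij}^{(\ell)})|\le\varepsilon$ on these edges, and $\|W_O(\bar h_i^{(L)}-h_i^{(L)})\|\le\varepsilon$ at every node.

*Proof.* Let $e_\ell=\max_i\|\bar h_i^{(\ell)}-h_i^{(\ell)}\|$, so $e_0=0$. The logits $\hat s^{(\ell)}$ differ from those of $\mathcal T$ by at most

$$b_\ell=\delta+\beta^2e_\ell(2\sqrt\alpha+e_\ell).$$

Hence the logarithms of the scores differ by at most $2b_\ell$, and

$$\sum_j|\hat a_{ij}-a_{ij}|=2\sum_j(a_{ij}-\hat a_{ij})_+\le2(1-e^{-2b_\ell})\le4b_\ell.$$

Writing $\hat a_{ij}\bar h_j-a_{ij}h_j=\hat a_{ij}(\bar h_j-h_j)+(\hat a_{ij}-a_{ij})h_j$ gives

$$e_{\ell+1}\le\beta^3(e_\ell+4\sqrt\alpha\,b_\ell).$$

While $e_\ell\le1$, this implies $e_{\ell+1}+\delta\le C(e_\ell+\delta)$ with $C=C(\alpha,\beta)$. For $C_0$ large, induction gives $e_\ell+\delta\le C^\ell\delta\le1$, and both conclusions follow. ∎

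### A.2 On Compressing Queries and Keys

**Lemma A.4.** Suppose $\operatorname{rad}(S)\le1$ and $\operatorname{gw}(S)\le w$. Let $A\ge2$ and $d=\lceil A\Delta(w,\varepsilon)\rceil$. There is a matrix $M$ with $2d$ rows such that

$$\sup_{x,y\in S}|\langle Mx,My\rangle-\langle x,y\rangle|\le C\varepsilon/\sqrt A,$$

where $C$ is absolute.

*Proof.* By Lemma A.1(2), $S$ contains a net of at most $d$ points at scale $Cw/\sqrt{\log d}$. Let $\Pi$ be the orthogonal projection onto their span. The set $S'=(I-\Pi)S$ contains $0$, has Gaussian width at most $w$, and has radius

$$r\le\min\{1,Cw/\sqrt{\log d}\}.$$

Let $V=\{x\pm y:x,y\in S'\}$. Then $\operatorname{rad}(V)\le2r$ and $\mathbb E\sup_{v\in V}|\langle\gamma,v\rangle|\le4w$. Lemma A.1(3) gives a matrix $G$ with $d$ rows that changes every norm in $V$ by at most $Cw/\sqrt d$. By polarization, it changes inner products in $S'$ by at most

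$$C\big(rw/\sqrt d+w^2/d\big).\tag{1}$$

Set $Mx=(\Pi x,G(I-\Pi)x)$, with $\Pi x$ written in orthonormal coordinates and padded to length $d$. Its error on $S$ is bounded by (1).

Since $w\ge1$ and $1+\log(1/\varepsilon)\le1/\varepsilon$, we have $\Delta(w,\varepsilon)\ge w^2/\varepsilon$. Thus $w^2/d\le\varepsilon/A$ and $\log d\ge\log(1/\varepsilon)$. The second inequality gives $r^2\le Cw^2/(w^2+\log(1/\varepsilon))$, so $r^2w^2/d\le C\varepsilon^2/A$. ∎

**Theorem A.5 (Main theorem).** There is $C=C(\alpha,\beta)$ such that, for every depth $L$ and every 1-Lipschitz $\sigma$, the network $\mathcal T$ is $\varepsilon$-simulated over $\mathcal X$ by a network with query/key dimension at most

$$C^L\,\frac{w^4}{\varepsilon^2(w^2+\log(1/\varepsilon))}.$$

Only the query and key matrices are changed.

*Proof.* Let $S_\ell=W_Q\mathcal K_\ell\cup W_K\mathcal K_\ell$. The Gaussian width of a union of two sets is at most the sum of their Gaussian widths and radii. By Lemma A.2, there is $C_1=C_1(\alpha,\beta)$ such that $C_1^{-L}S_\ell$ satisfies the hypotheses of Lemma A.4.

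That lemma gives a matrix $M_\ell$ that preserves inner products in $S_\ell$ up to $CC_1^{2L}\varepsilon/\sqrt A$. Take $A=C_2^L$, with $C_2$ large enough that this error is at most $C_0^{-L}\varepsilon$. In layer $\ell$, set $\widehat W_Q=M_\ell W_Q$ and $\widehat W_K=M_\ell W_K$.

On any input, the states of the new network are exactly those of the run with $P=\hat a$. They therefore lie in the sets $\mathcal K_\ell$, and Lemma A.3 applies on every admissible input. ∎

The proof uses no property of the attention pattern. The same compressed weights therefore serve for full attention, for any expander overlay, and for every admissible sparsification of either.

### A.3 On Compressing the Whole Network

From here on, constants in upper bounds may depend on $L,\alpha,\beta$.

**Theorem A.6.** For every 1-Lipschitz $\sigma$ and every output dimension $c$, the network $\mathcal T$ is $\varepsilon$-simulated over $\mathcal X$ by a network of width at most $\exp(Cw^2/\varepsilon^2)$.

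*Proof.* Fix a layer and $\delta\in(0,1/2]$. By Lemmas A.1(2) and A.2, $\mathcal Z_\ell$ has a $\delta$-net $Y$ of size $m\le\exp(Cw^2/\delta^2)$. Let $\Pi$ project orthogonally onto $E=\operatorname{span}(Y\cup\sigma(Y))$, which has dimension at most $2m$.

With $e_k$ the coordinate vectors, $\Pi=\sum_k(\Pi e_k)(\Pi e_k)^{\mathsf T}$. The summands lie in a space of dimension at most $4m^2$. Carathéodory's theorem for cones gives a nonnegative diagonal matrix $\Gamma$, with at most $4m^2$ nonzero entries, such that $\Pi\Gamma\Pi=\Pi$. Define

$$F(z)=\Pi\Gamma\sigma(\Pi z).$$

For $z\in Y$, both $z$ and $\sigma(z)$ lie in $E$, so $F(z)=\sigma(z)$. Also $\|\Gamma^{1/2}\Pi\|\le1$. Since $\Gamma$ is diagonal and $\sigma$ acts coordinatewise,

$$\|F(z)-F(z')\|\le\|\Gamma^{1/2}(\sigma(\Pi z)-\sigma(\Pi z'))\|\le\|\Gamma^{1/2}\Pi(z-z')\|\le\|z-z'\|.$$

It follows that $\|F(z)-\sigma(z)\|\le2\delta$ on all of $\mathcal Z_\ell$.

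Keep the neurons on which $\Gamma$ is nonzero. Let $U_0=I$, and let $U_{\ell+1}$ consist of the corresponding columns of $W_2\Pi\Gamma$. Let $\widehat W_V$ consist of the corresponding rows of $\Pi W_1W_VU_\ell$. Put $\widehat W_1=\widehat W_2=I$ and $\widehat W_O=W_OU_L$. The decoded states $\tilde h^{(\ell)}=U_\ell\hat h^{(\ell)}$ then satisfy

$$\tilde h_i^{(\ell+1)}=W_2F\Big(W_1W_V\sum_j\hat a_{ij}^{(\ell)}\tilde h_j^{(\ell)}\Big).$$

Compare them with the run $\bar h$ having $P=\hat a$. Their largest distance $b_\ell$ satisfies $b_0=0$ and $b_{\ell+1}\le\beta^3b_\ell+2\beta\delta$. Hence $b_\ell\le C\delta$.

For $\ell\ge1$, set $\widehat W_Q=I$ and $\widehat W_K=U_\ell^{\mathsf T}W_Q^{\mathsf T}W_KU_\ell$. The logits are then $\langle W_Q\tilde h_i,W_K\tilde h_j\rangle$, which is within $C\delta$ of $\langle W_Q\bar h_i,W_K\bar h_j\rangle$. For $\ell=0$, Lemma A.4 gives the same accuracy in dimension $O(w^2/\delta^2)$.

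Pad all matrices with zeros to a common width. Taking $\delta$ to be a small constant multiple of $\varepsilon$ and applying Lemma A.3 with $\varepsilon/2$ completes the proof. ∎

### A.4 Analysis for Smooth Activations

In this subsection $\sigma$ is smooth, and constants may also depend on $\sigma$ and on the parameters $s,\eta$ below. We write $\operatorname{poly}(T)$ for a bound $CT^k$ whose exponent $k$ depends **only on $L$**.

A *site* $\theta$ is a run together with one of its nodes $i$, and $\bar h^{(\ell)}(\theta)=\bar h_i^{(\ell)}$. A *unit* $f$ of depth $\ell\le L$ is a list of matrices $A,B_1,\dots,B_\ell$, the last of which has one row. Its value is defined by

$$y_j^{(0)}=Ax_j,\qquad y_j^{(r+1)}=B_{r+1}\sigma\Big(\sum_kP_{jk}^{(r)}y_k^{(r)}\Big),\qquad f(\theta)=y_i^{(\ell)}.$$

A random unit has *cost* at most $\Lambda\ge1$ if:

- its matrices have fixed sizes, with at most $\Lambda$ rows;
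- the $B_r$ are deterministic, with norm at most $\Lambda$;
- each row of $A$ is $\Lambda$-subgaussian.

Each row of $B_r$ then has $\ell_1$ norm at most $\Lambda^2$. Since $|\sigma(y)|\le|y|$, the triangle inequality gives

$$\|f(\theta)\|_{\psi_2}\le\sqrt\alpha\,\Lambda^{2L+1}.\tag{2}$$

Stacking units of equal depth lets us form linear combinations of their values, and then append a layer. The resulting cost is polynomial in the number of units, their costs and the coefficients used.

**Lemma A.7.** Let $\ell\le L$, and let $s\ge1$ and $T\ge2$ be integers. There is a randomized procedure that turns a vector $g\in\mathbb R^D$ into a depth-$\ell$ unit $f$, with the following guarantee. If $g$ is 1-subgaussian and the procedure uses fresh randomness, then $f$ has cost at most $CT$, and for every site $\theta$,

$$\big\|\mathbb E[f(\theta)\mid g]-\langle g,\bar h^{(\ell)}(\theta)\rangle\big\|_{L^2}\le CT^{-s}.$$

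Here $C$ does not depend on $T$.

*Proof.* For $\ell=0$, take $A=g^{\mathsf T}$. Suppose the lemma holds at depth $\ell$ for all $s$. At depth $\ell+1$ it suffices to obtain cost $\operatorname{poly}(T)=CT^k$, because we can then replace $(T,s)$ by $(\lceil T^{1/k}\rceil,ks)$.

Set $m=s+2$. Fix a site, and let $z\in\mathcal Z_\ell$ be its pre-activation, so that $\|z\|\le C$. The construction will not depend on the site. With $u=W_2^{\mathsf T}g$, our target is $\langle u,\sigma(z)\rangle$.

*Step 1: estimating one neuron.* Let $\xi$ be $CT$-subgaussian. Apply the induction hypothesis, with exponent $m$, to $(W_1W_V)^{\mathsf T}\xi/(C\beta^2T)$. Multiply the resulting unit by $C\beta^2T$. Let $y$ be the average of its values over nodes, with the weights $P_{ij}^{(\ell)}$, and put $\mu=\mathbb E[y\mid\xi]$. The triangle inequality and (2) give

$$\|\mu-\langle\xi,z\rangle\|_{L^2}\le CT^{1-m},\qquad\|y\|_{\psi_2}\le CT^{2L+2}.$$

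Let $\bar y_M$ be the mean of $M$ copies that are independent given $\xi$. For $M\ge M_0=T^{4L+6}$, the Marcinkiewicz–Zygmund inequality, applied conditionally, gives

$$\|\bar y_M-\mu\|_{L^{2m}}\le CM^{-1/2}\|y\|_{L^{2m}}\le C/T.$$

For $1\le p<m$, the moment $\mathbb E[(\bar y_M-\mu)^p\mid\xi]$ is a polynomial in $1/M$ of degree less than $m$, with no constant term. Indeed, on expanding the power, only terms in which every sample index occurs at least twice survive. Taylor expansion at $\mu$ therefore yields

$$\mathbb E[\sigma(\bar y_M)\mid\xi]=Q(1/M)+R_M,\qquad Q(0)=\sigma(\mu),\qquad\|R_M\|_{L^2}\le CT^{-m}.$$

Here $Q$ has degree less than $m$, and its coefficients do not depend on $M$.

Choose constants $\omega_1,\dots,\omega_m$ such that $\sum_r\omega_rq(1/r)=q(0)$ for all polynomials $q$ of degree less than $m$. Then $\Psi(\xi)=\sum_r\omega_r\sigma(\bar y_{rM_0})$ is the value of a depth-$(\ell+1)$ unit of cost $\operatorname{poly}(T)$, and

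$$\big\|\mathbb E[\Psi(\xi)\mid\xi]-\sigma(\langle\xi,z\rangle)\big\|_{L^2}\le CT^{1-m}.\tag{3}$$

*Step 2: writing the layer as a derivative.* Let $u^\pm$ be the positive and negative parts of $u$. Consider the two choices $(b,\lambda)=(u,u^+)$ and $(b,\lambda)=(0,u^-)$. Given $g$, let $\zeta_t$ have independent coordinates distributed as $\operatorname{Poisson}(t\lambda_k)-t\lambda_k$. Define

$$\phi(t)=\mathbb E\big[\sigma(\langle tb+\zeta_t,z\rangle)\mid g\big].$$

The argument of $\sigma$ is a compound Poisson process with drift. Its generator is

$$\mathcal Gq(y)=\langle b,z\rangle q'(y)+\sum_k\lambda_k\big(q(y+z_k)-q(y)-z_kq'(y)\big).$$

Thus $\phi^{(r)}(t)=\mathbb E[(\mathcal G^r\sigma)(\langle tb+\zeta_t,z\rangle)\mid g]$.

Put $v=|\langle b,z\rangle|+\sum_k\lambda_kz_k^2$. For $j\ge0$, Taylor's theorem gives

$$\|(\mathcal Gq)^{(j)}\|_\infty\le v\big(\|q^{(j+1)}\|_\infty+\|q^{(j+2)}\|_\infty\big).$$

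Hence $|\phi^{(m+1)}|\le Cv^{m+1}$. Every fixed moment of $v$ is bounded by a constant, because $u$ is $\beta$-subgaussian and $\sum_kz_k^2\le C$. Also $\phi(0)=0$ and

$$\phi'(0)=\sigma'(0)\langle b,z\rangle+\sum_k\lambda_k\big(\sigma(z_k)-\sigma'(0)z_k\big).$$

The difference between the two values of $\phi'(0)$ is exactly $\langle u,\sigma(z)\rangle$.

Choose $\nu_1,\dots,\nu_m$ with $\sum_r\nu_rr^j=\mathbf 1\{j=1\}$ for $1\le j\le m$. By Taylor's theorem,

$$\Big\|T\sum_r\nu_r\phi(r/T)-\phi'(0)\Big\|_{L^2}\le CT^{-m}.\tag{4}$$

*Step 3: truncation.* For $t\le m$, obtain $\zeta'_t$ from $\zeta_t$ by zeroing coordinates of magnitude above $T$ and then subtracting the conditional mean given $g$. By Hoeffding's lemma, $tb+\zeta'_t$ is $CT$-subgaussian.

The coordinates of $\zeta_t-\zeta'_t$ are conditionally independent and centered. Poisson moments are polynomials in the rate, so $\mathbb E|\zeta_{t,k}|^{2m+2}\le C$. Therefore

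$$\mathbb E\langle\zeta_t-\zeta'_t,z\rangle^2\le\sum_kz_k^2\,\mathbb E\big[\zeta_{t,k}^2\mathbf 1\{|\zeta_{t,k}|>T\}\big]\le CT^{-2m}.\tag{5}$$

Form $T\sum_r\nu_r\Psi(rb/T+\zeta'_{r/T})$ for each choice of $(b,\lambda)$, and let $f$ be the difference. Its cost is $\operatorname{poly}(T)$. By (3)–(5), its conditional bias given $g$ is at most $CT^{2-m}=CT^{-s}$ in $L^2$. ∎

Lemma A.7 concerns one site at a time. The next lemma makes the estimate uniform, by applying the Gaussian width argument to the narrow network itself.

**Lemma A.8.** Let $f,f'$ be possibly dependent random units of cost at most $\Lambda$. They may act on different feature sets, each with radius at most $\sqrt\alpha$ and Gaussian width at most $w$. If $\tau=w/\sqrt N\le1/2$, there are $N$ realizations $(f_r,f'_r)$ with

$$\sup_{\theta,\theta'}\Big|\frac1N\sum_{r=1}^Nf_r(\theta)f'_r(\theta')-\mathbb E[f(\theta)f'(\theta')]\Big|\le\operatorname{poly}(\Lambda)\,\tau\log(1/\tau).$$

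*Proof.* Add $0$ to both feature sets, which changes $w$ by at most a constant factor. Draw $N$ independent pairs. By polarization, it suffices to control the empirical mean of $F^2$ for $F=f(\theta)\pm f'(\theta')$. All suprema below are over $\theta,\theta'$.

*Lipschitz functions of $F$.* Stack $f_1,\dots,f_N$ into one network. Call its first matrix $\mathbf A$. Its later matrices are block diagonal, with norm at most $\Lambda$. The proof of Lemma A.2 gives

$$\operatorname{gw}\big(\{(f_r(\theta))_{r\le N}:\theta\}\big)\le\Lambda^L\operatorname{gw}(\mathbf A\mathcal X).$$

For fixed $v$, the vector $\mathbf A^{\mathsf T}v$ is a sum of $N$ independent centered vectors, and is $C\Lambda^{3/2}\|v\|$-subgaussian. Conditioning on a Gaussian $v$, which has at most $N\Lambda$ coordinates, and integrating Lemma A.1(4) gives

$$\mathbb E\operatorname{gw}(\mathbf A\mathcal X)\le C\Lambda^2\sqrt N\,w.$$

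The same holds for $f'$. Both sets of value vectors contain $0$. Symmetrization and Lemma A.1(1) now show that, for any 1-Lipschitz $\varphi$ with $\varphi(0)=0$,

$$\mathbb E\sup\Big|\frac1N\sum_r\varphi(F_r)-\mathbb E\varphi(F)\Big|\le\operatorname{poly}(\Lambda)\,\tau.\tag{6}$$

*The largest coordinates.* Fix $1\le k\le N$. For $I\subset[N]$ of size $k$, let $\mathbf A_I$ consist of the corresponding blocks. Neither averaging nor $\sigma$ increases the largest norm of a node state. Thus

$$\Big(\sum_{r\in I}f_r(\theta)^2\Big)^{1/2}\le\Lambda^L\sup_{x\in\mathcal X}\|\mathbf A_Ix\|.$$

Apply Lemma A.1(4) to $\mathbf A_I^{\mathsf T}v$, for $v$ in a $1/2$-net of the unit sphere. There are at most $(eN/k)^k5^{k\Lambda}$ pairs $(I,v)$. Do the same for $f'$. A union bound shows that, with probability at least $9/10$,

$$\sup\max_{|I|\le k}\sum_{r\in I}F_r^2\le\operatorname{poly}(\Lambda)\big(w^2+k\log(eN/k)\big).\tag{7}$$

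*Combining the bounds.* By (2), we can choose $1\le B\le\operatorname{poly}(\Lambda)\sqrt{\log(1/\tau)}$ such that, at all sites,

$$\Pr(|F|>B-1)\le\tau,\qquad\mathbb E(|F|-B)_+^2\le\tau.$$

Write $x^2=H(x)+(|x|-B)_+^2$. The function $H$ is $2B$-Lipschitz. Apply (6) and Markov's inequality to $H/(2B)$ and to $\min\{1,(|x|-B+1)_+\}$, for both signs in $F$. With probability at least $3/5$, both of the following hold at all sites:

- The empirical mean of $H(F)$ is within $\operatorname{poly}(\Lambda)B\tau$ of its expectation.
- At most $k=\min\{N,\lceil\operatorname{poly}(\Lambda)N\tau\rceil\}$ indices have $|F_r|>B$.

This $k$ is deterministic, and we may take $k\ge N\tau$. By (7), the empirical mean of $(|F|-B)_+^2$ is then at most $\operatorname{poly}(\Lambda)(\tau^2+\tau\log(e/\tau))$. All these bounds hold together with probability at least $1/2$. ∎

**Theorem A.9.** Let $\sigma$ be smooth and $\eta>0$. There is $C=C(L,\alpha,\beta,\sigma,\eta)$ such that $\mathcal T$ is $\varepsilon$-simulated over $\mathcal X$ by a network of width at most $C(w^2+c)\varepsilon^{-2-\eta}$.

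*Proof.* Let $\delta\in(0,1/2]$, $T=\lceil\delta^{-1/s}\rceil$ and $N=\lceil(w^2+c)\delta^{-2-\eta/2}\rceil$. The integer $s$ is chosen below.

For each $\ell<L$, draw a standard Gaussian $\gamma\in\mathbb R^D$. Apply Lemma A.7 at depth $\ell$ to $W_Q^{\mathsf T}\gamma/(2\beta)$ and to $W_K^{\mathsf T}\gamma/(2\beta)$, independently given $\gamma$. Multiply both units by $2\beta$. Conditional independence and Cauchy–Schwarz give

$$\big|\mathbb E[f(\theta)f'(\theta')]-\langle W_Q\bar h^{(\ell)}(\theta),W_K\bar h^{(\ell)}(\theta')\rangle\big|\le C\delta.$$

For the output, draw a standard Gaussian $\gamma\in\mathbb R^c$, and build a depth-$L$ unit $f$ from $W_O^{\mathsf T}\gamma$ in the same way. Pair it with the depth-0 unit $v\mapsto\langle\gamma,v\rangle$ on the unit ball of $\mathbb R^c$, whose Gaussian width is at most $\sqrt c$. The expected product is within $C\delta$ of $\langle v,W_O\bar h^{(L)}(\theta)\rangle$.

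Apply Lemma A.8 to each of these $L+1$ pairs, with $\sqrt{w^2+c}$ in place of $w$. Here $\tau\le\delta^{1+\eta/4}$. The exponent in $\operatorname{poly}(T)$ depends only on $L$, so we can choose $s=s(L,\eta)$ to make both this factor and $T$ at most $C\delta^{-\eta/8}$. All empirical means are then within $C\delta$ of their targets, at all sites.

Place the $(2L+1)N$ chosen units in disjoint blocks of coordinates, padding with zeros. The first value matrix stacks their matrices $A$. Later value matrices, and all $\widehat W_1$, are identities. The matrices $\widehat W_2$ are block diagonal in the $B_r$.

In layer $\ell$, the query and key matrices read the values of the depth-$\ell$ units, divided by $\sqrt N$. For $\ell=0$ these values are linear functions of the input. The output is $N^{-1}\sum_r\gamma_rf_r$, taken over the output units. The total width is at most $CNT\le C(w^2+c)\delta^{-2-\eta}$.

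On any input, the scores of this network define a run. The uniform estimates apply to that run. Hence the logits are within $C\delta$ of $\langle W_Q\bar h_i,W_K\bar h_j\rangle$, and, by taking the supremum over $v$, the output is within $C\delta$ of $W_O\bar h_i^{(L)}$. Take $\delta$ to be a small constant multiple of $\varepsilon$ and apply Lemma A.3 with $\varepsilon/2$. ∎

### A.5 On the Optimality of the Bounds

In this subsection, every weight of the simulating network may be chosen freely. We let $\varepsilon_0>0$ be a sufficiently small absolute constant.

**Theorem A.10.** For every $w\ge1$, $\varepsilon\le\varepsilon_0$ and $\sigma$, there are a set $\mathcal X$ with $\operatorname{gw}(\mathcal X)\le w$ and a one-layer network with $\alpha=\beta=c=1$ for which $\varepsilon$-simulation requires query/key dimension $\Omega(\Delta(w,\varepsilon))$.

*Proof.* Put

$$k=\lceil w^2+\log(1/\varepsilon)\rceil,\qquad r^2=\frac{w^2}{10k},\qquad D_*=\frac{r^4k}{32\varepsilon^2}.$$

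Then $D_*=\Theta(\Delta(w,\varepsilon))$. Since $w^2/k\ge1/(2+\log(1/\varepsilon))$, we have $D_*\ge2k$ for $\varepsilon\le\varepsilon_0$. Let $D$ be the largest multiple of $k$ strictly below $D_*$. It satisfies $D_*/2\le D\le k/\varepsilon^2$.

Split the coordinates into blocks of size $k$. Let $Y$ contain $0$, the coordinate vectors, and a $1/2$-net of size at most $5^k$ for the unit sphere of each block. Then $\log|Y|\le\log(2D5^k)\le5k$. Thus $\mathcal X=rY$ lies in the unit ball and has Gaussian width at most $r\sqrt{10k}=w$.

Take $W_Q=W_K=I$ and all other weights zero. Use full attention, with one node for each element of $\mathcal X$. Suppose that $B=\widehat W_Q^{\mathsf T}\widehat W_K$ has rank at most $D/2$. Comparing each score with the score of the zero node gives

$$r^2|y^{\mathsf T}(I-B)y'|\le2\varepsilon\qquad(y,y'\in Y).$$

The matrix $I-B$ is the identity on $\ker B$, so $\|I-B\|_F^2\ge D/2$. Some column has squared norm at least $1/2$, and some block of that column has squared norm at least $k/(2D)$. A net vector of that block has inner product at least $\sqrt{k/(8D)}$ with the column.

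Hence $r^2\sqrt{k/(8D)}\le2\varepsilon$, which contradicts $D<D_*$. ∎

The factor $C^L$ in Theorem A.5 also cannot be made subexponential.

**Proposition A.11.** Let $\varepsilon\le1/8$ and $D=\lfloor4^L/(32\varepsilon^2)\rfloor$. Let $\mathcal X$ be the $\ell_1$ unit ball of $\mathbb R^D$, so that $\operatorname{gw}(\mathcal X)^2=O(L+\log(1/\varepsilon))$. For some $L$-layer ReLU network with $\alpha=1$ and $\beta=2$, $\varepsilon$-simulation requires query/key dimension greater than $D/2$.

*Proof.* Take $W_2=2I$ and all other matrices equal to $I$. Suppose that the first $\widehat W_Q$ has at most $D/2$ rows, and let $\Pi$ project onto its kernel. Some $k$ has $\Pi_{kk}\ge1/2$. Set $t=4\varepsilon2^{-L}$ and $q=t\Pi e_k/\Pi_{kk}$. Then $q_k=t$, $\|q\|\le\sqrt2\,t$, and $\|q\|_1\le\sqrt{2D}\,t\le1$.

Build the following graph.

- A node with feature $0$ attends to itself.
- Two nodes with features $\pm e_k$ attend only to that node.
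- A node $v_1$ with feature $q$ attends to those two nodes.
- Nodes $v_2,\dots,v_L$ have feature $0$, and each attends only to its predecessor.

All states after the input have norm at most $2^L\sqrt2\,t\le1$, so the input is admissible. The output at $v_L$ is $2^L\tanh(t)e_k$, whose norm exceeds $2\varepsilon$. Replacing $q$ by $0$ gives another admissible input, with output $0$ at $v_L$.

On both inputs, the first narrow query at $v_1$ is zero, so its aggregated value is zero. The narrow output at $v_L$ depends only on that value. It is therefore the same on both inputs, and cannot be within $\varepsilon$ of both targets. ∎

Finally, Theorem A.6 is tight for ReLU even with a scalar output. In particular, Theorem A.9 does not extend to all Lipschitz activations.

**Proposition A.12.** For every $w\ge1$ and $\varepsilon\le\varepsilon_0$, there are a set $\mathcal X$ with $\operatorname{gw}(\mathcal X)\le w$ and a two-layer ReLU network with $\alpha=c=1$ and $\beta=2$ for which $\varepsilon$-simulation requires width $\exp(\Omega(w^2/\varepsilon^2))$.

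*Proof.* Let $t=8\varepsilon$, $p=\lfloor\exp(w^2/(8t^2))\rfloor$ and $D=2^{p+1}$. Set

$$\mathcal X=\{t(e_a+e_b):1\le a<b\le p\}.$$

Its Gaussian width is at most $2t\sqrt{2\log p}\le w$. Give its points arbitrary labels $\pm1$, and consider inputs with self-loops only.

View $\mathbb R^D$ as two blocks, each indexed by $s\in\{\pm1\}^p$. The vectors $\chi_{ab}=(2^{-p/2}s_as_b)_s$ are orthonormal. In the first layer, let $W_V=I$, and let $W_1$ map $x\in\mathbb R^p$ isometrically to $(2^{-p/2}\langle s,x\rangle)_s$ in the first block. We have

$$\operatorname{ReLU}(s_a+s_b)=\tfrac12(1+s_a+s_b+s_as_b).$$

So the activation at $t(e_a+e_b)$ has coefficient $t/2$ on $\chi_{ab}$, and coefficient zero on every other $\chi_{a'b'}$.

Let $W_2$ send each $(\chi_{ab},0)$ to $(\chi_{ab},0)$ if its label is positive, and to $(0,\chi_{ab})$ otherwise. Let it vanish on the orthogonal complement of these vectors. Use identities in the second layer, and $W_O=2^{-p/2}(\mathbf 1,-\mathbf 1)^{\mathsf T}$. The norm bounds hold, and the output is $t/4=2\varepsilon$ times the label.

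Suppose that all these networks can be $\varepsilon$-simulated at width $d\le p$. On self-loops, a simulator is a ReLU network with two hidden layers and $O(pd)$ relevant parameters. Such networks then shatter $\binom p2$ points. At fixed depth, ReLU networks with $W$ parameters have VC dimension $O(W\log W)$ (Bartlett et al., 2019). Therefore $d=\Omega(p/\log p)=\exp(\Omega(w^2/\varepsilon^2))$. ∎
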